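# The Exact Rate of Sequential Convex Approximation at Sharp Nondegenerate Minimizers of the Spectral Abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the sequential convex approximation method of Lee and Hu solves its benchmark problem, spectral abscissa minimization by static output feedback. Suppose that the iterates come sufficiently close to a sharp nondegenerate local minimizer whose largest active Jordan block has size $m\ge2$. We prove that the error after $k$ iterations is then asymptotic to a positive constant times $k^{-1/(2m-1)}$. The constant is given by a small convex program. It does not depend on the adaptive scaling matrices, and it is unchanged if the regularized nonconvex subproblems are solved exactly. If all closed-loop eigenvalues are active, we also show that no descent method using the same inner approximations, with scalings bounded below, converges to the minimizer with error $o(k^{-2/m})$. The assumptions hold with $m=n$ on an open set of single-input plants of each order $n\ge2$.

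*Key words:* Bilinear matrix inequality; static output feedback; Jordan block; convergence rate; lower bound.

## 1 Introduction

This paper concerns methods that solve a bilinear matrix inequality (BMI) problem through a sequence of convex inner approximations. In [2], the approximations come from a difference-of-convex (DC) decomposition. In [3,4], the bilinear term is overestimated by weighted squares. In [1], Lee and Hu made the weight a variable of each subproblem in order to accelerate convergence. They proved that, under a constraint qualification, bounded iterates have a stationary limit point. Their comparison with the DC method is numerical and uses the minimization of the spectral abscissa of $A+BFC$.

The convergence theorems in [1–3] assume boundedness and give no rate. Rates for bounded semialgebraic majorization schemes were obtained in [6], and the weak guarantees of coordinate-descent schemes were discussed in [5].

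The spectral abscissa problem, however, often has no bounded minimizing sequence. Burke, Lewis and Overton [7,8] showed that its minimizers can have Jordan blocks that persist under perturbation of the data, and explicit solutions of this kind were given in [10]. No Lyapunov matrix certifies the optimal decay rate at such a minimizer. The robust spectral abscissa of [9] avoids this degeneracy by bounding the condition number of the Lyapunov matrix. To our knowledge, no convergence rate for the methods in [1–4] was known in this situation.

Our main result, Proposition 2, gives the exact asymptotics for the method of [1], with its constraint $P\succeq\delta I$ and its regularization weight $\rho$. Near a sharp nondegenerate minimizer with value $\alpha_*$ and largest active Jordan block of size $m\ge2$,

$$
\alpha_k-\alpha_*\sim\left(\frac{\rho\,(m-1)^2\,\Theta_*^2}{(2m-1)\,k}\right)^{1/(2m-1)}, \tag{1}
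$$

where $\Theta_*$ depends only on the plant, the minimizer and $\delta$. The true closed-loop abscissa obeys the same law. So do the DC method and the exact proximal point method, if they use the same $\delta$ and regularization and stay near the minimizer. In this regime, a tighter overestimate cannot improve even the leading constant.

Proposition 1 limits what can be gained by dropping the regularization. If all eigenvalues are active and the scalings are bounded below, the exponent cannot exceed $2/m$. Proposition 3 shows on single-input examples that this exponent is attained and that the bound on the scalings is needed.

## 2 Preliminaries

We write $X^H$ for the conjugate transpose and $\mathrm{He}\{X\}=X+X^H$. Let $M(F)=A+BFC\in\mathbb R^{n\times n}$, and let $a(F)$ be the largest real part of its eigenvalues. For $z=(P,F,\alpha)$, put $\|z\|^2=\|P\|_F^2+\|F\|_F^2+\alpha^2$. Given $\delta>0$, the problem in [1, Section 5] is

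$$
\inf\ \alpha\quad\text{s.t.}\quad \mathcal F[z]:=\mathrm{He}\{P(M(F)-\alpha I)\}\preceq0,\quad z\in\Omega:=\{z:P\succeq\delta I\}.
$$

Its feasible set is denoted by $\mathcal D$. Note that $a(F)\le\alpha$ on $\mathcal D$.

For two points $z,z'$, let $\Delta P=P'-P$ and $E=B(F'-F)C-(\alpha'-\alpha)I$. The overestimate of [1] with scaling $S\succ0$ is

$$
\mathcal K[z';z,S]=\mathcal F[z']+(\Delta P-S^{-1}E)^TS(\Delta P-S^{-1}E). \tag{2}
$$

Algorithm 1 of [1] minimizes $\alpha+\frac\rho2\|z-z_k\|^2$ over a convex set of pairs $(z,S)$ with $z\in\Omega$ and $c_1I\preceq S\preceq c_2I$. We assume exact subproblem solutions and no stopping rule. As in the experiments of [1], its parameters satisfy $0<c_3\le c_1\le1\le c_2$. We use two facts about the subproblem:

- Every feasible pair satisfies $\mathcal K[z;z_k,S]\preceq0$ [1, proof of Proposition 2].
- By the Schur complement, $(z,S_k)$ is feasible whenever $z\in\Omega$ and $\mathcal K[z;z_k,S_k]\preceq0$, where $S_k$ is the current scaling.

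**Definition 1** *A sequence $\{z_k\}\subset\mathcal D$ is proximal, with parameters $\rho>0$ and $L\ge0$, if*

$$
\alpha_{k+1}+\tfrac\rho2\|z_{k+1}-z_k\|^2\le\alpha'+\tfrac\rho2\|z'-z_k\|^2 \tag{3}
$$

*for every $z'\in\Omega$ with $\mathcal F[z']+L(\Delta P^2+E^TE)\preceq0$, the differences being taken from $z_k$.*

Algorithm 1 is proximal with $L=2\max\{c_2,1/c_1\}$. The DC method [2] uses the overestimate $\mathcal F[z']+\frac12(\Delta P-E)^T(\Delta P-E)$. With the same $\Omega$ and regularization, it is proximal with $L=1$. The exact proximal point method on $\mathcal D$ has $L=0$.

Fix a gain $F_*$ and let $\alpha_*=a(F_*)$. The distinct eigenvalues $\lambda_1,\dots,\lambda_J$ of $M(F_*)$ with real part $\alpha_*$ are called *active*. Let $m$ be the size of their largest Jordan block, and let $q=m-1$.

**Assumption 1 (sharpness)** *We have $m\ge2$, and $a(F)\ge\alpha_*+\kappa\|F-F_*\|_F$ on a closed ball $\mathcal U$ around $F_*$, for some $\kappa>0$.*

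For $F$ near $F_*$, let $\Pi_i(F)$ be the spectral projector of $M(F)$ for the eigenvalues near $\lambda_i$. Let $\Pi_0(F)$ be the projector for the remaining eigenvalues; the index $0$ is omitted if there are none. These projectors are analytic in $F$. Their ranges are denoted by $V_i(F)$.

Throughout, we write

$$
\varepsilon=\alpha-\alpha_*,\qquad r=\|P\|_F,\qquad \mathcal N=\{z\in\mathcal D:F\in\mathcal U,\ \varepsilon\le\varepsilon_0\}.
$$

Unless stated otherwise, constants depend only on the plant, $F_*$, $\delta$, $\rho$, $L$ and $c_1$. The constant $\varepsilon_0>0$ is sufficiently small.

## 3 Lower bounds

**Lemma 1** *Under Assumption 1, the following hold for $z\in\mathcal N$:*

1. *$\varepsilon>0$ and $F-F_*=O(\varepsilon)$.*
2. *For $i\ge1$, the matrix of $M(F)-\lambda_iI$ in a $P$-orthonormal basis of $V_i(F)$ is $O(\sqrt\varepsilon)$, and its Hermitian part is $O(\varepsilon)$.*
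3. *$r\ge c\,\varepsilon^{-q}$ for a constant $c>0$.*

*Moreover, Algorithm 1 never leaves $\mathcal N$ after entering it.*

**PROOF.** Sharpness gives $\kappa\|F-F_*\|_F\le\varepsilon$. Write the matrix in statement 2 as $H+\mathrm iG$ with $H,G$ Hermitian. Its trace and the trace of its square are analytic in $F$ and vanish at $F_*$, so both are $O(\varepsilon)$. Feasibility gives $H\preceq\varepsilon I$. Together with $\operatorname{tr}H=O(\varepsilon)$, this implies $H=O(\varepsilon)$. Hence

$$
\|G\|_F^2=\|H\|_F^2-\operatorname{Re}\operatorname{tr}(H+\mathrm iG)^2=O(\varepsilon).
$$

Returning to the Euclidean norm, we obtain

$$
\|(M(F)-\lambda_iI)^q\,\Pi_i(F)\|\le\sqrt{r/\delta}\;O(\varepsilon^{q/2}).
$$

If $\lambda_i$ has a block of size $m$, the left side is bounded away from zero near $F_*$. This proves $\varepsilon>0$ and statement 3.

Finally, the segment between consecutive iterates of Algorithm 1 lies in $\mathcal D$, and $\alpha$ does not increase along it. By statement 1, it cannot reach the boundary of $\mathcal U$. □

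**Proposition 1** *Let Assumption 1 hold, and let $\{z_k\}\subset\mathcal N$ have nonincreasing $\alpha_k$.*

1. *If $\alpha_{k+1}+\frac\rho2\|z_{k+1}-z_k\|^2\le\alpha_k$ for all $k$, then*
$$\liminf k^{1/(2m-2)}\varepsilon_k>0,\qquad\limsup k^{1/(2m-1)}\varepsilon_k>0.$$
2. *Suppose that all eigenvalues of $M(F_*)$ are active, and that for each $k$ some $S\succeq c_1I$ satisfies $\mathcal K[z_{k+1};z_k,S]\preceq0$. Then*
$$\liminf k^{2/(m-1)}\varepsilon_k>0,\qquad\limsup k^{2/m}\varepsilon_k>0.$$

**PROOF.** (1) The Cauchy–Schwarz inequality gives $\|P_l-P_k\|_F^2\le2(l-k)\varepsilon_k/\rho$ for $l>k$. Thus $r_k=O(\sqrt k)$, and Lemma 1 gives the first claim.

Suppose that $\varepsilon_k\le\eta k^{-1/(2q+1)}$ for all large $k$. Summing over dyadic intervals gives $r_k\le\mathrm{const}+O(\sqrt\eta)\,k^{q/(2q+1)}$ when $k$ is a power of two. Lemma 1 gives $r_k\ge c\eta^{-q}k^{q/(2q+1)}$. So $\eta$ cannot be arbitrarily small.

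(2) On $\mathcal N$, we have $-\operatorname{tr}(P^{-1}\mathcal F[z])=2(n\alpha-\operatorname{tr}M(F))=O(\varepsilon)$. Therefore $0\preceq-\mathcal F[z]\preceq O(\varepsilon)P$. By (2),

$$
\tfrac{c_1}2\Delta P^2\preceq-\mathcal F[z_{k+1}]+c_1^{-1}E^TE .
$$

Since $E=O(\varepsilon_k)$, it follows that $\|\Delta P\|_F^2=O(\varepsilon_kr_{k+1})$. Hence $\sqrt{r_{k+1}}-\sqrt{r_k}\le O(\sqrt{\varepsilon_k})$. Thus $r_k=O(k^2)$, which gives the first claim.

If $\varepsilon_k\le\eta k^{-2/m}$ for all large $k$, then

$$
\sqrt c\,\eta^{-q/2}k^{q/m}\le\sqrt{r_k}\le\mathrm{const}+O(\sqrt\eta)\,k^{q/m}.
$$

Again $\eta$ cannot be arbitrarily small. □

**Remark 1** Statement 2 allows any subproblem objective and any rule for choosing $S\succeq c_1I$. Lemma 1 also quantifies the cost of forcing boundedness as suggested in [1, Remark 4]. A constraint $\|P\|_F\le\beta$ leaves an error of at least $(c/\beta)^{1/(m-1)}$ on $\mathcal N$.

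## 4 Convergence analysis

Let $m_i=q_i+1$ be the multiplicity of $\lambda_i$, and let $\mu_i(F)$ be the mean of the eigenvalues near $\lambda_i$. Let $N_i(F)$ be the restriction of $M(F)-\mu_i(F)I$ to $V_i(F)$, with characteristic polynomial $s^{m_i}+\sum_{j=2}^{m_i}p_{ij}(F)s^{m_i-j}$. Define

$$
\Psi(F)=\big(p_{ij}(F),\ \operatorname{Re}(\mu_i(F)-\mu_1(F))\big)_{i,j}.
$$

All data indexed by $i$ are taken to be conjugate for conjugate eigenvalues. In particular, $\Psi$ takes values in the real vector space of tuples with this symmetry whose difference entry for $i=1$ is zero. The next assumption is a form of the nondegeneracy condition of [8].

**Assumption 2 (nondegeneracy)** *Each $\lambda_i$ has a single Jordan block, and $D\Psi(F_*)$ is bijective.*

Both assumptions are in force in this section. Locally, $\operatorname{Re}\mu_1-\alpha_*=\varphi(\Psi)$ with $\varphi$ analytic. For $q_i\ge1$, define real numbers $b_i$ by

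$$
\varphi=\sum_ib_ip_{i2}+O(\|\Psi\|^2)
$$

when the $p_{i2}$ are real and all other entries of $\Psi$ vanish. If these $p_{i2}$ are nonnegative, then $a(F)-\alpha_*=\varphi$. Sharpness therefore gives $b_i>0$.

Let $\mathcal I=\{i\ge1:m_i=m\}$. For $i\in\mathcal I$, write $(M(F_*)-\lambda_iI)^q\,\Pi_i(F_*)=y_ig_i^H$ with $\|y_i\|=1$. Define

$$
\Phi(u,\xi)=\sum_{i\in\mathcal I}\frac{g_ig_i^H}{u_i\,\xi_{i1}\cdots\xi_{iq}},\qquad \Theta_*=\inf_{(u,\xi)\in\mathcal C}\|\Phi(u,\xi)\|_F, \tag{4}
$$

$$
\mathcal C=\Big\{(u,\xi)>0:\ \sum_{i\in\mathcal I}u_iy_iy_i^H\preceq\delta^{-1}I,\quad \sum_{i\in\mathcal I}\sum_{j=1}^q b_i\xi_{ij}\le1\Big\}.
$$

The coefficients in $\Phi$ are convex functions, and the Frobenius norm is strictly increasing on the positive semidefinite cone. Hence (4) is a convex program. Since $\mathcal C$ is bounded, $\Theta_*>0$.

We next introduce coordinates on $\mathcal N$ by the Arnoldi process. Fix cyclic vectors $v_i$ of $N_i(F_*)$, with $N_i(F_*)^qv_i=y_i$ for $i\in\mathcal I$, and put $v_i(F)=\Pi_i(F)v_i$. Orthonormalize the Krylov sequence of $v_i(F)$ in the inner product $P$. This gives

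$$
Q_i^HPQ_i=I,\qquad N_i(F)Q_i=Q_iT_i,
$$

where $T_i$ is traceless and upper Hessenberg, with positive subdiagonal entries $\sqrt{x_{i1}},\dots,\sqrt{x_{iq_i}}$.

Let $\pi_{ij}$ be the characteristic polynomial of the leading $j\times j$ block of $T_i$, with $\pi_{i0}=1$. The identity $\pi_{ij}(T_i)e_1=\sqrt{x_{i1}\cdots x_{ij}}\,e_{j+1}$ yields

$$
\begin{aligned}
Q_i&=Y_iX_i^{-1},\qquad Y_i=\big[\pi_{ij}(N_i(F))\,v_i(F)\big]_{j=0}^{q_i},\\
X_i&=\omega_i\operatorname{diag}\big(1,\sqrt{x_{i1}},\dots,\sqrt{x_{i1}\cdots x_{iq_i}}\big),
\end{aligned} \tag{5}
$$

where $\omega_i^2=v_i(F)^HPv_i(F)=O(r)$. Put $u_i=(\omega_i^2x_{i1}\cdots x_{iq_i})^{-1}$. Conversely, take any $u_i>0$ and any such Hessenberg matrix with the characteristic polynomial of $N_i(F)$. Then (5) defines a basis of $V_i(F)$ with $N_i(F)Q_i=Q_iT_i$.

Split $T_i=K_i+U_i$, where $K_i$ is skew-Hermitian and tridiagonal, and $U_i$ is upper triangular with real diagonal. Both are traceless. Since $\mu_i-\lambda_i=O(\varepsilon)$, Lemma 1 gives $K_i=O(\sqrt\varepsilon)$ and $U_i=O(\varepsilon)$. Consequently,

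$$
p_{i2}=-\tfrac12\operatorname{tr}T_i^2=\tfrac12\|K_i\|_F^2+O(\varepsilon^{3/2}),\qquad p_{ij}=O(\varepsilon^{3/2})\quad(j\ge3). \tag{6}
$$

Let $Q_0=Y_0$ be the image under $\Pi_0(F)$ of a fixed real basis of $V_0(F_*)$. Put $Q=[Q_0,\dots,Q_J]$ and $\hat P=Q^HPQ$. Let $R_i$ be the block rows of $Q^{-1}$, and let

$$
P_{(i)}=\Pi_i(F)^HP\,\Pi_i(F)=R_i^H\hat P_{ii}R_i .
$$

The matrix $Y=[Y_0,\dots,Y_J]$ is within $O(\sqrt\varepsilon)$ of a fixed invertible matrix. Thus $R_0=O(1)$, and $R_i=O(\sqrt r)$ for $i\ge1$. Since $P\succeq\delta I$, we also have $Q=O(1)$ and $u_i=O(1)$.

**Lemma 2** *For $z\in\mathcal N$, the following hold:*

1. *$\hat P_{il}=O(\varepsilon)$ for distinct $i,l\ge1$, and $\hat P_{i0}=O(\sqrt{\varepsilon r})$ for $i\ge1$. Hence $P=\sum_{i\ge0}P_{(i)}+O(\sqrt\varepsilon\,r)$.*
2. *For $i\in\mathcal I$, $P_{(i)}=\omega_i^2g_ig_i^H+O(\sqrt\varepsilon\,r)$ and $Q_iQ_i^H=u_iy_iy_i^H+O(\sqrt\varepsilon)$.*
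3. *$\sum_{i\ge1}Q_iQ_i^H\preceq(1+O(\varepsilon))\delta^{-1}I$.*
4. *$\sum_{i,j}b_ix_{ij}\le a(F)-\alpha_*+O(\varepsilon^{3/2})$.*

**PROOF.** (1) The matrix $\Lambda=Q^{-1}(M(F)-\alpha I)Q$ is block diagonal. Its block $\Lambda_0$ is near a fixed Hurwitz matrix, and $\Lambda_i=\mathrm i(\operatorname{Im}\lambda_i)I+O(\sqrt\varepsilon)$ for $i\ge1$.

The diagonal blocks of $\mathrm{He}\{\hat P\Lambda\}\preceq0$ are $O(r)$ for $i=0$ and $O(\varepsilon)$ otherwise. Its off-diagonal blocks $\hat P_{il}\Lambda_l+\Lambda_i^H\hat P_{il}$ are therefore $O(\varepsilon)$ for $i,l\ge1$ and $O(\sqrt{\varepsilon r})$ for $l=0$. The spectra of $\Lambda_l$ and $-\Lambda_i^H$ stay separated, so these Sylvester operators have bounded inverses. This gives the bounds on $\hat P$. The formula for $P$ follows from $P=\sum_{i,l}R_i^H\hat P_{il}R_l$.

(2) Up to $O(\sqrt\varepsilon)$, the last column of $Y_i$ is $y_i$, and the first row of block $i$ of $Y^{-1}$ is $g_i^H$. Now use (5) and $x_{ij}=O(\varepsilon)$.

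(3) For $Q_a=[Q_1,\dots,Q_J]$, we have $\delta Q_a^HQ_a\preceq Q_a^HPQ_a=I+O(\varepsilon)$.

(4) Define $\tilde F$ by setting every $p_{ij}$ in $\Psi(F)$ to zero. By (6), for every $l$,

$$
\operatorname{Re}\mu_l(F)-\operatorname{Re}\mu_l(\tilde F)=\tfrac12\sum_ib_i\|K_i\|_F^2+O(\varepsilon^{3/2}).
$$

We have $\max_l\operatorname{Re}\mu_l(\tilde F)=a(\tilde F)\ge\alpha_*$ and $\operatorname{Re}\mu_l(F)\le a(F)$. Since $\frac12\|K_i\|_F^2\ge\sum_jx_{ij}$, the claim follows. □

The next lemma is the main construction. With $h=0$, it removes a fraction $t$ of the error while changing $P$ by a fraction of at most about $qt$.

**Lemma 3** *Let $z\in\mathcal N$, $h_{ij}\in[0,1]$ and $0\le t\le\varepsilon$. There is $z'\in\mathcal D$ with $F'-F=O(t\varepsilon)$ and*

$$
\begin{aligned}
\alpha'-\alpha&=-t\Big(\varepsilon-\sum_{i,j}b_ih_{ij}x_{ij}\Big)+O(t\varepsilon^{3/2}),\\
P'-P&=t\sum_{i\ge1}\sum_{j=1}^{q_i}(1-h_{ij})P_{(i)}+O(t\sqrt\varepsilon\,r).
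\end{aligned}
$$

**PROOF.** *The gain.* Define $T_i'=K_i'+U_i'$ by

$$
x'_{ij}=(1-t+th_{ij})x_{ij},\qquad\operatorname{diag}K_i'=\sqrt{1-t}\,\operatorname{diag}K_i,\qquad U_i'=(1-t)U_i .
$$

By Assumption 2, there is $F'$ for which $N_i(F')$ has the characteristic polynomial of $T_i'$ and the differences $\operatorname{Re}(\mu_i-\mu_1)$ are multiplied by $1-t$.

Each remainder in (6) is a sum of monomials of size $O(\varepsilon^{3/2})$ in the entries of $K_i$ and $U_i$. Each monomial changes by a factor $1+O(t)$. Thus, up to $O(t\varepsilon^{3/2})$, the tuple $\Psi(F')$ is $(1-t)\Psi(F)$ with $t\sum_jh_{ij}x_{ij}$ added to $p_{i2}$. Hence $F'-F=O(t\varepsilon)$, and

$$
\nu:=\varphi(\Psi(F'))-(1-t)\varphi(\Psi(F))=t\sum_{i,j}b_ih_{ij}x_{ij}+O(t\varepsilon^{3/2}).
$$

Put $\alpha^\circ=\alpha-t\varepsilon+\nu$. Then $\alpha^\circ-\operatorname{Re}\mu_i(F')=(1-t)(\alpha-\operatorname{Re}\mu_i(F))$ for all $i\ge1$.

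*The basis.* Define $Q'$ from $F'$ and $T_i'$ through (5), keeping each $u_i$ fixed. Then $Y'-Y=O(t\sqrt\varepsilon)$. The last diagonal entry of $X_i^{-1}$ is unchanged. Its other diagonal entries are $O(\sqrt\varepsilon)$ and change by factors $1+O(t)$. So $Q'-Q=O(t\sqrt\varepsilon)$. The block diagonal matrix $\Lambda^\circ=Q'^{-1}(M(F')-\alpha^\circ I)Q'$ satisfies

$$
\Lambda^\circ-\Lambda=O(t\sqrt\varepsilon),\qquad\mathrm{He}\{\Lambda_i^\circ\}=(1-t)\mathrm{He}\{\Lambda_i\}\preceq0\quad(i\ge1).
$$

*The Lyapunov matrix.* Below, $\operatorname{diag}(\cdot,\cdot)$ refers to the splitting into block $0$ and the active blocks, and scalars stand for multiples of $I$. Let $Z=\operatorname{diag}(1,\sqrt{1-t})$ and $\hat P^\circ=Z\hat PZ+\operatorname{diag}(0,t)$. The diagonal blocks of $\hat P^\circ$ equal those of $\hat P$.

By Lemma 2, the blocks of $\mathrm{He}\{\hat P^\circ\Lambda^\circ\}-Z\,\mathrm{He}\{\hat P\Lambda\}Z$ in positions $(i,i)$, $(i,l)$, $(i,0)$ and $(0,0)$ are, respectively,

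$$
0,\qquad O(t\varepsilon^{3/2}),\qquad O(t\varepsilon\sqrt r),\qquad O(t\sqrt\varepsilon\,r).
$$

The blocks of $\hat P^\circ-\hat P$ in positions $(i,l)$ and $(i,0)$ are $O(t\varepsilon)$ and $O(t\sqrt{\varepsilon r})$. We also have $\hat P\succeq\delta Q^HQ$. Bounding the off-diagonal blocks by the Cauchy–Schwarz inequality, we obtain a constant $C_1$ such that

$$
\begin{aligned}
\mathrm{He}\{\hat P^\circ\Lambda^\circ\}&\preceq C_1t\sqrt\varepsilon\operatorname{diag}(r,\varepsilon),\\
\hat P^\circ&\succeq\delta Q'^HQ'-C_1t\sqrt\varepsilon\operatorname{diag}(r,1),\\
\hat P^\circ&\succeq\operatorname{diag}(-C_1\varepsilon r,\tfrac12).
\end{aligned}
$$

Fix a real matrix $H_0\succeq I$ such that $\mathrm{He}\{H_0\Lambda_0^\circ\}\preceq-I$ for all small $\varepsilon$. Set

$$
\hat P'=\hat P^\circ+2C_1t\sqrt\varepsilon\operatorname{diag}(rH_0,1),\qquad P'=Q'^{-H}\hat P'Q'^{-1},\qquad\alpha'=\alpha^\circ+C_1t\varepsilon^{3/2}.
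$$

The matrix $P'$ is real by conjugation symmetry. The second inequality gives $P'\succeq\delta I$. The first and third give

$$
Q'^H\mathcal F[z']Q'\preceq C_1t\sqrt\varepsilon\operatorname{diag}(-r+2C_1\varepsilon^2r,\ 0)\preceq0 .
$$

Thus $z'\in\mathcal D$.

*The displacement.* Let $\chi_i=\sum_j(1-h_{ij})$. The first entry of $X_i$ is multiplied by $1+t\chi_i/2+O(t^2)$. The other entries are $O(\sqrt{\varepsilon r})$ and change by factors $1+O(t)$. Therefore

$$
R_i'=(1+t\chi_i/2)R_i+O(t\sqrt{\varepsilon r})\quad(i\ge1),\qquad R_0'=R_0+O(t\sqrt\varepsilon).
$$

In the sum $P'=\sum_{i,l}R_i'^H\hat P'_{il}R_l'$, the term with $i=l\ge1$ changes by $t\chi_iP_{(i)}+O(t\sqrt\varepsilon\,r)$. Every other term changes by $O(t\sqrt\varepsilon\,r)$. □

From now on, $\{z_k\}\subset\mathcal N$ is a proximal sequence. Put

$$
d_k=\varepsilon_k-\varepsilon_{k+1},\qquad D_k=\|z_{k+1}-z_k\|,\qquad\Theta_k=r_k\varepsilon_k^q .
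$$

Taking $z'=z_k$ in (3) gives $d_k\ge\frac\rho2D_k^2$. We can therefore define $\gamma_k\in(0,\infty]$ by

$$
d_k=\frac\rho2D_k^2+\frac1{2\rho}\Big(\frac{\varepsilon_k}{\gamma_kr_k}\Big)^2. \tag{7}
$$

**Lemma 4** *Let $z=z_k$ and $\gamma\in[\frac12,2q]$, and let $\eta\ge\sqrt\varepsilon$ be sufficiently small. Let $W$ satisfy $0\preceq W\preceq2qP+\eta rI$ and $\|W\|_F\le\gamma r$. Suppose that for each $t\in[0,\varepsilon/2]$ there is $z'\in\mathcal D$ with*

$$
\alpha'\le\alpha-(1-\eta)t\varepsilon,\qquad\|z'-z-t(W,0,0)\|\le\eta tr .
$$

*Then $\gamma_k\le\gamma+O(\eta)$. In particular, there is a constant $C_2$ such that, for all $k$,*

$$
\gamma_k\le\bar\gamma_k:=q+C_2\sqrt{\varepsilon_k}. \tag{8}
$$

**PROOF.** Take $t=\varepsilon/(\rho\gamma^2r^2)$, which is at most $\varepsilon/2$ by Lemma 1. Obtain $z''$ from $z'$ by adding $\zeta=C_3\eta t^2r^2$ to $\alpha'$. For fixed $C_3$ and small $\varepsilon_0$, we have $\zeta\le\eta tr$. The step from $z$ to $z''$ then has $\Delta P=tW+O(\eta tr)$ and $E=O(\eta tr)$.

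We have $W^2\preceq\gamma rW$, $P\preceq P'+O(\eta r)I$, $I\preceq P'/\delta$ and $1/r=O(\eta)$. These give

$$
\Delta P^2+E^TE\preceq O(\eta t^2r^2)\,P',
$$

with a constant independent of $C_3$. Since $\mathcal F[z'']\preceq-2\zeta P'$, a large enough $C_3$ makes $z''$ admissible in (3). Hence

$$
d_k-\tfrac\rho2D_k^2\ge(1-\eta)t\varepsilon-\zeta-\tfrac\rho2(\gamma+2\eta)^2t^2r^2=(1-O(\eta))\frac{\varepsilon^2}{2\rho\gamma^2r^2}.
$$

This proves the first claim. For (8), apply Lemma 3 with $h=0$ and $W=\sum_{i\ge1}q_iP_{(i)}$. Then $0\preceq W\preceq q\sum_{i\ge0}P_{(i)}=qP+O(\sqrt\varepsilon\,r)$, so we may take $\eta=O(\sqrt\varepsilon)$ and $\gamma=q+O(\sqrt\varepsilon)$. □

**Lemma 5** *Suppose that $\varepsilon_k\to0$ and $\Theta_k\to\Theta<\infty$. Every subsequence has a further subsequence on which $(u_i,x_{ij}/\varepsilon)_{i\in\mathcal I}$ converges to a point of $\mathcal C$ with $\|\Phi\|_F\le\Theta$. Thus $\Theta\ge\Theta_*$. If $\Theta>\Theta_*$, then $\limsup\gamma_k<q$.*

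**PROOF.** For $i\in\mathcal I$, the numbers $u_i$ and $x_{ij}/\varepsilon$ are bounded above. Their product $(\omega_i^2\varepsilon^q)^{-1}$ is bounded away from zero. So we can extract a positive limit $(u^0,\xi^0)$, which lies in $\mathcal C$ by Lemma 2. We may also assume that

$$
\varepsilon^q\sum_{i\notin\mathcal I}P_{(i)}\to\Xi\succeq0,
$$

where the sum includes $i=0$. With $\Phi^0=\Phi(u^0,\xi^0)$, Lemma 2 gives $\varepsilon^qP\to\Phi^0+\Xi$. Hence $\Theta=\|\Phi^0+\Xi\|_F\ge\|\Phi^0\|_F$.

Now let $\Theta>\Theta_*$, and start from a subsequence that realizes $\limsup\gamma_k$.

*Case $\Xi\ne0$.* The matrix $W$ used for (8) satisfies

$$
\limsup\|W\|_F/r\le\|q\Phi^0+(q-1)\Xi\|_F/\Theta<q,
$$

and Lemma 4 gives the claim.

*Case $\Xi=0$.* Choose $(u^1,\xi^1)\in\mathcal C$ with $\|\Phi(u^1,\xi^1)\|_F<\Theta$. Let $(u^\tau,\xi^\tau)$ be the linear interpolation, and let $\dot\Phi$ be the derivative of $\Phi(u^\tau,\xi^\tau)$ at $\tau=0$. Convexity gives $\operatorname{tr}(\Phi^0\dot\Phi)<0$.

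Fix a small $\tau>0$. The $o(\cdot)$ terms below refer to $k\to\infty$ and are uniform in $t\in[0,\varepsilon]$. Apply Lemma 3 with $h_{ij}=\tau\xi^1_{ij}/\xi^0_{ij}$ for $i\in\mathcal I$, and $h_{ij}=0$ otherwise. Then

$$
\alpha'\le\alpha-(1-\tau-o(1))\,t\varepsilon .
$$

Define $\bar P=\sum_{i\ge0}w_i\,\Pi_i(F')^HP'\,\Pi_i(F')$, where

$$
w_i=(1+\tau^2)\,u_i^0/u_i^\tau\quad(i\in\mathcal I),\qquad w_i=4n/\tau^2\quad(i\notin\mathcal I).
$$

The projectors commute with $M(F')$, so $\mathcal F[(\bar P,F',\alpha')]\preceq0$. Moreover,

$$
\bar P^{-1}=\sum_{i\ge0}w_i^{-1}Q_i'(\hat P'_{ii})^{-1}Q_i'^H .
$$

Each matrix $Q_i'(\hat P'_{ii})^{-1}Q_i'^H$ is at most $\delta^{-1}I$, and for $i\in\mathcal I$ it tends to $u_i^0y_iy_i^H$. Therefore

$$
\limsup\ \delta\|\bar P^{-1}\|\le\frac1{1+\tau^2}+\frac{\tau^2}4<1 .
$$

For large $k$, we can thus replace $P'$ by $(1-t)P'+t\bar P$ and remain in $\mathcal D$. Since $\Xi=0$, the total change in $P$ is $tW+o(tr)$, where

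$$
W=\sum_{i\in\mathcal I}\Big(q-\sum_jh_{ij}+w_i-1\Big)P_{(i)}.
$$

Expanding $w_i$ in $\tau$ shows that

$$
\lim\frac{\varepsilon^qW}{1-\tau}=q\Phi^0+\tau\dot\Phi+O(\tau^2),
$$

with a constant depending on the two points of $\mathcal C$. For small $\tau$, this limit has norm less than $q\Theta$, and the coefficients of the $P_{(i)}$ in $W/(1-\tau)$ lie in $[0,2q]$. Lemma 4 now applies with $W/(1-\tau)$, the parameter $(1-\tau)t$, a fixed $\gamma<q$ and $\eta=o(1)$. □

We can now prove the main result.

**Proposition 2** *Let Assumptions 1 and 2 hold. Let $\{z_k\}$ be a proximal sequence that lies in $\mathcal N$ from some index on, such as any run of Algorithm 1 that enters $\mathcal N$. Then $\|P_k\|_F\,(\alpha_k-\alpha_*)^{m-1}\to\Theta_*$, and*

$$
a(F_k)-\alpha_*\ \sim\ \alpha_k-\alpha_*\ \sim\ \left(\frac{\rho\,(m-1)^2\,\Theta_*^2}{(2m-1)\,k}\right)^{1/(2m-1)} .
$$

**PROOF.** *The limit of $\Theta_k$.* By (7) and the inequality of arithmetic and geometric means, $D_k/r_k\le\gamma_kd_k/\varepsilon_k$. Using $\log(1+x)\le x$, we get

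$$
\log\frac{\Theta_{k+1}}{\Theta_k}\le\frac{D_k}{r_k}-q\frac{d_k}{\varepsilon_k}\le(\gamma_k-q)\frac{d_k}{\varepsilon_k}. \tag{9}
$$

By (8), the right side is at most

$$
C_2d_k/\sqrt{\varepsilon_k}\le2C_2(\sqrt{\varepsilon_k}-\sqrt{\varepsilon_{k+1}}).
$$

So $\log\Theta_k+2C_2\sqrt{\varepsilon_k}$ is nonincreasing. It is bounded below by Lemma 1. Hence $\Theta_k\to\Theta\in(0,\infty)$.

If $\varepsilon_k$ had a positive limit, $r_k$ would be bounded. Then (7) and (8) would bound $d_k$ away from zero, which is impossible. So $\varepsilon_k\to0$, and consequently $\sum d_k/\varepsilon_k=\infty$. If $\Theta>\Theta_*$, Lemma 5 and (9) would give $\log\Theta_k\to-\infty$. Therefore $\Theta=\Theta_*$.

*The rate.* Put $\sigma_k=\varepsilon_k/(\bar\gamma_kr_k)$ and $f_k=\rho d_k/\sigma_k^2$. By (7) and (8), $2f_k-1\ge(\rho D_k/\sigma_k)^2$. Let

$$
\psi_k=f_k-\sqrt{2f_k-1}=\tfrac12\big(\sqrt{2f_k-1}-1\big)^2 .
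$$

Then $\sigma_kD_k\le d_k-\sigma_k^2\psi_k/\rho$. The first inequality in (9) gives

$$
\log\frac{\Theta_{k+1}}{\Theta_k}\le C_2\frac{d_k}{\sqrt{\varepsilon_k}}-\frac{\bar\gamma_k\sigma_k^2}{\rho\,\varepsilon_k}\,\psi_k .
$$

Let $s_k=\varepsilon_k^{-(2q+1)}$. Since $\sigma_k^2/\varepsilon_k\sim(q^2\Theta_*^2s_k)^{-1}$, summation gives $\sum\psi_k/s_k<\infty$. By Kronecker's lemma, $\sum_{j<k}\psi_j=o(s_k)$.

Next, $D_k\to0$ implies $r_{k+1}/r_k\to1$, and hence $\varepsilon_{k+1}/\varepsilon_k\to1$. Therefore

$$
s_{k+1}-s_k\sim(2q+1)\,d_k\,\varepsilon_k^{-2q-2}\sim\frac{2q+1}{\rho q^2\Theta_*^2}\,f_k . \tag{10}
$$

As $f_k\ge\frac12$, we have $k=O(s_k)$. From $|f_k-1|\le\psi_k+\sqrt{2\psi_k}$ and the Cauchy–Schwarz inequality, $\sum_{j<k}f_j=k+o(s_k)$. Summing (10) gives $s_k\sim(2q+1)k/(\rho q^2\Theta_*^2)$, which is (1).

*The closed-loop abscissa.* Since $\Theta=\Theta_*$, every limit $(u^0,\xi^0)$ in Lemma 5 solves (4). In particular, $\sum b_i\xi^0_{ij}=1$. Statement 4 of Lemma 2 then gives $a(F_k)-\alpha_*\ge(1-o(1))\varepsilon_k$. Feasibility gives $a(F_k)-\alpha_*\le\varepsilon_k$. □

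**Remark 2** Suppose that $\mathcal I$ has one element, whose eigenvalue is then $\alpha_*$, and drop the index $i$. The unique solution of (4) is $u=1/\delta$, $\xi_j=1/(bq)$. Thus

$$
\Theta_*=\delta\,\|g\|^2(bq)^q. \tag{11}
$$

Moreover, $T/\sqrt{\varepsilon_k}$ tends to a skew-symmetric tridiagonal Toeplitz matrix. Hence the $m$ poles near $\alpha_*$ approach it vertically, spaced like the zeros of a Chebyshev polynomial of the second kind:

$$
\alpha_*+2\mathrm i\sqrt{\frac{\varepsilon_k}{bq}}\,\cos\frac{j\pi}{m+1}+o(\sqrt{\varepsilon_k}),\qquad j=1,\dots,m .
$$

**Remark 3** Comparing step length with decrease, as in (9), is familiar from Kurdyka–Łojasiewicz analyses such as [6]. Here the path has infinite length, and the value of the constant matters. The argument works because the number $q$ in (8) equals the exponent in Lemma 1.

## 5 Example

Consider a controllable single-input plant of order $n\ge2$ with $n-1$ independent outputs. The gains correspond affinely and bijectively to the monic polynomials of degree $n$ in the kernel of a linear functional $\ell$. This is the setting of [10], where the optimal abscissa is characterized in general. Put $\ell_j(\alpha)=\ell((s-\alpha)^{n-j})$, and suppose that

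$$
\ell_0(\alpha_*)=0,\qquad\ell_j(\alpha_*)>0\quad(j=1,\dots,n). \tag{12}
$$

Since $\ell_0'=-n\ell_1$, the existence of such an $\alpha_*$ is an open condition on the plant. It holds for the chain of $n$ integrators with outputs $x_j-x_n$, $j<n$, where $\alpha_*=0$ and $\ell_j(0)=1$ for $j\ge1$. This is essentially the example of [7].

Let $F_*$ give the polynomial $(s-\alpha_*)^n$. Write a closed-loop polynomial as $(s-\alpha)^n+\sum_ja_j(s-\alpha)^{n-j}$, so that

$$
\sum_{j=1}^na_j\,\ell_j(\alpha)=-\ell_0(\alpha). \tag{13}
$$

If $a(F)\le\alpha$, then all $a_j\ge0$. By (13), this is impossible for $\alpha$ slightly below $\alpha_*$. For $\alpha\ge\alpha_*$ close to $\alpha_*$, it forces $a_j=O(\alpha-\alpha_*)$. So $F_*$ is a sharp global minimizer, and $\mathcal N$ contains every feasible point with $\varepsilon\le\varepsilon_0$.

At $\alpha=\alpha_*$, equation (13) shows that $a_2,\dots,a_n$ are coordinates for $F$, and they agree with $\Psi$ to first order. Controllability gives a single Jordan block. Both assumptions therefore hold, with $m=n$ and $b=\ell_2(\alpha_*)/(n\ell_1(\alpha_*))$.

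Consequently, on these plants every run of Algorithm 1 either stays above $\alpha_*+\varepsilon_0$ forever or satisfies (1) with exponent $1/(2n-1)$.

The plant NN1 of [11], used in [1, Table 1], is of this type:

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0&13&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&5&-1\\-1&-1&0\end{bmatrix}.
$$

Its closed-loop polynomial is $s^3+F_1s^2+(F_2-5F_1-13)s+F_2$. With $y=-\alpha$,

$$
\ell_0=y^3-3y^2-15y-13,\qquad\ell_1=y^2-2y-5,\qquad\ell_2=y-1,\qquad\ell_3=1 .
$$

Thus (12) holds with $\alpha_*\approx-5.91017$. At this value, $b\approx0.09038$ and

$$
\|g\|^2=(1+y^2+y^4)(1+4y^2+y^4)\approx1.709\times10^6 .
$$

With $\delta=10^{-6}$ and $\rho=0.01$ as in [1], formula (11) gives $\Theta_*\approx0.0558$. Every run that approaches the optimal value has error asymptotic to approximately $0.12\,k^{-1/5}$. Eventually, each further digit of accuracy multiplies the iteration count by $10^5$. This asymptotic statement does not predict the value reported in [1] after at most 100 iterations.

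Finally, we show that statement 2 of Proposition 1 is sharp. The sequences below are constructed from $F_*$. They describe what the inner approximations permit and are not proposed as algorithms.

**Proposition 3** *For every plant of this section that satisfies (12), there are sequences in $\mathcal N$ with decreasing $\alpha_k$ and $\mathcal K[z_{k+1};z_k,S_k]\preceq0$ of each of the following kinds:*

1. *$S_k=I$ and $\varepsilon_k=O(k^{-2/n})$;*
2. *$S_k\succ0$ and $\varepsilon_k\to0$ geometrically.*

**PROOF.** Choose $G$ so that $G^{-1}(M(F)-\alpha_*I)G$ is a companion matrix for every $F$, equal to the upper shift $N$ at $F_*$. For small $\eta>0$, let

$$
R(\eta)=\operatorname{diag}(1,\eta^{-1},\dots,\eta^{1-n})\,G^{-1}.
$$

We use curves with $P(\eta)=R(\eta)^TH(\eta)R(\eta)$, where $H$ is smooth and positive definite near $0$. A constant multiple of $H$ ensures $P\succeq\delta I$. For a step to $\eta'=(1-t)\eta$, we have $R(\eta)=(I+O(t))R(\eta')$. Therefore

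$$
P'^{-1/2}\Delta P\,P'^{-1/2}=O(t). \tag{14}
$$

(1) Fix distinct reals $\theta_1,\dots,\theta_n$, symmetric about $0$. Let $\Psi(F(\eta))$ be given by the polynomial $\prod_j(s-\mathrm i\eta\theta_j)$. The poles are $\mu+\mathrm i\eta\theta_j$, where

$$
\mu=\alpha_*+\tfrac b2\eta^2\sum_j\theta_j^2+O(\eta^3).
$$

An eigenvector matrix is $R(\eta)^{-1}V$, where $V$ is the Vandermonde matrix with nodes $(\mu-\alpha_*)/\eta+\mathrm i\theta_j$. Take $H$ proportional to the real matrix $(VV^H)^{-1}$, and let $\alpha=\mu+\eta^2$. Then $\mathcal F=-2\eta^2P$.

By (14), $\Delta P^2\preceq O(t^2\eta^{2-2n})P'$, while $E=O(t\eta^2)$. So $\mathcal K[z';z,I]\preceq0$ for $t=c\eta^n$ with a small constant $c>0$. The recursion $\eta_{k+1}=\eta_k-c\eta_k^{n+1}$ gives $\eta_k=O(k^{-1/n})$, and $\varepsilon_k=O(\eta_k^2)$.

(2) Take $F=F_*$, $\alpha=\alpha_*+\eta$, and a constant $H\succ0$ with $\mathrm{He}\{HN\}\preceq H$. Then $\mathcal F\preceq-\eta P$. With $S=\eta'P'^{-1}$, (14) shows that the last term of (2) is at most $O(t^2)\eta'P'$. A small fixed $t$ is therefore admissible at every step. □

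## 6 Conclusion

Near a sharp nondegenerate minimizer of the spectral abscissa with largest active Jordan block of size $m\ge2$, the method of [1] converges at the exact rate $k^{-1/(2m-1)}$. Its leading constant equals that of the exact proximal point method, so tighter overestimates alone bring no asymptotic gain. If all eigenvalues are active and the scalings stay bounded below, changing the subproblem objective can raise the exponent to at most $2/m$. Minimizers that are not sharp, and the exact rate of the unregularized algorithm, are not covered by these results.
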